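# Noisy Feedback and Temperature Limited Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice sends one of $M$ messages to Bob through a lossy bosonic channel, and he can answer only through a second channel of the same kind. They have mean energy budgets, arbitrary quantum equipment, and no prior correlations. With noiseless feedback, the error probability is known to fall as the reciprocal of a tower of exponentials. We show that with physical feedback, the survival of this tower is decided by temperature. If both links have positive temperature, every protocol has a finite error exponent. For fixed $M$ and large, proportional budgets, we determine the optimal exponent to leading order, provided the number of rounds is at least $2M+1$ and small compared with the photon number. It is the sum over the two links of $\frac{2M}{M-1}\frac{\eta}{1-\eta}\frac{\mathcal E}{k_BT}$, where $\eta$, $\mathcal E$ and $T$ are the link's transmissivity, energy budget and temperature. Planck's constant does not appear. At a fixed photon number per mode, the formula holds to within an energy-independent constant per round. If either link is at zero temperature, the tower returns. For a zero-temperature forward link, an arbitrarily small mean number of feedback photons attains the optimal tower height of noiseless classical feedback, to leading order, at every rate below capacity.

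## I. Introduction

We study how reliably a message can be sent with light when the feedback must also travel as light. Ding and Guha [1] brought the Schalkwijk–Kailath protocol [2] to the bosonic wiretap channel and obtained two conclusions. The private rate is not limited by loss, and, following Gallager and Nakiboğlu [3], the error probability falls as a tower whose height is linear in the blocklength. Their model adds noise to the eavesdropper's copy of the feedback but leaves Alice's copy perfect. They expect the first conclusion to fail once Alice's copy is noisy too. We ask what becomes of the second.

An optical link has two sources of noise, vacuum fluctuations and thermal photons. With laser light and homodyne detection they merge into one Gaussian variance, which suggests that either should destroy the tower. We find that they play different roles. Over all quantum protocols with mean energy constraints, the exponent at high energy is set by $k_BT$, and vacuum noise costs nothing to leading order. We call such reliability *temperature limited*. The tower survives exactly when at least one link is at zero temperature. We impose no secrecy requirement, so our converse bounds also apply to private codes.

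The closest earlier work is the classical analysis of Kim, Lapidoth and Weissman [4]. For a bit sent over two Gaussian links under expected power constraints, they proved that the exponent is finite and achieved $2P/\sigma^2+2P_{\rm FB}/\sigma_{\rm FB}^2$. We borrow their architecture of tentative decision, echo and rare retransmission, and their idea of pairing Alice's behavior under one message with Bob's under another. Their converse works with densities of transcripts, which do not exist when the parties keep quantum memories and build up entanglement. We replace it by a bound on adaptive channel discrimination. General energy-constrained frameworks for that task appear in [6], [7]. The sharp energy coefficient needed here comes from complex interpolation, a standard tool for entropy inequalities [8], applied to an analytic family of beam splitters.

## II. Main Result

There is a forward link $F$ and a backward link $B$. Link $j$ maps its input mode $a$ to the output $b$ by

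$$b=\sqrt{\eta_j}\,a+\sqrt{1-\eta_j}\,f,\qquad e=\sqrt{1-\eta_j}\,a-\sqrt{\eta_j}\,f. \tag{1}$$

Here $0<\eta_j<1$, the mode $e$ is lost, and $f$ is a fresh thermal mode with mean photon number $\bar n_j$. We call the link *warm* if $\bar n_j>0$ and *cold* if $\bar n_j=0$. For a warm link we put

$$\beta_j=\ln\Big(1+\frac1{\bar n_j}\Big)=\frac{\hbar\omega_j}{k_BT_j},\qquad c_j=\frac{\eta_j\beta_j}{1-\eta_j},\qquad \Gamma_j=\frac{1+3\eta_j}{1-\eta_j}.$$

All logarithms are natural.

The message is uniform on $\{1,\dots,M\}$, with $M\ge2$, and the two laboratories start in a product state. In each of $n$ rounds Alice sends one mode through $F$, and then Bob sends one through $B$. Local operations and quantum memories are unrestricted. The expected total number of photons entering link $j$, averaged over the message, is at most $E_j$. Bob's final guess is wrong with probability $p_e$, and $p_e^*$ is the infimum of $p_e$ over all protocols.

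**Theorem 1.** *Let both links be warm, and set*

$$\Lambda=\frac{2M}{M-1}\,(c_FE_F+c_BE_B).$$

*(i) Fix $M$ and let $E_F,E_B\to\infty$ in a fixed ratio. There are protocols with $2M+1$ rounds for which $\ln(1/p_e)\ge(1-o(1))\Lambda$.*

*(ii) For all $M,n,E_F,E_B$, every protocol satisfies*

$$\Big(1-\frac{Mp_e}{M-1}\Big)\ln\frac{(M-1)(1-p_e)}{p_e}\le\Lambda+n\ln(\Gamma_F\Gamma_B). \tag{2}$$

*Hence in the limit of (i), if $2M+1\le n=o(E_F)$, then with $\mathcal E_j=\hbar\omega_jE_j$,*

$$\ln\frac1{p_e^*}\sim\frac{2M}{M-1}\sum_{j\in\{F,B\}}\frac{\eta_j}{1-\eta_j}\,\frac{\mathcal E_j}{k_BT_j}. \tag{3}$$

*For fixed $M$ and $E_j=nN_j$ with fixed $N_j>0$, every limit point of $\frac1n\ln(1/p_e^*)$ lies between $\Lambda/n$ and $\Lambda/n+\ln(\Gamma_F\Gamma_B)$.*

*Proof.* The left side of (2) is $\ln(1/p_e)+\ln(M-1)+o(1)$ as $p_e\to0$, so the last two assertions follow from (i) and (ii). When discussing a single link we drop its index and write $t=\sqrt\eta$ and $r=\sqrt{1-\eta}$.

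**Codebook.** Take real amplitudes $\alpha_0=-d/M$ and $\alpha_1=(1-1/M)d$, with $d\to\infty$. Put

$$\ell=\frac{\eta d}{1-\eta},\qquad \gamma_0=\alpha_0-\ell,\qquad\gamma_1=\alpha_1+\ell,$$

$$k_1=\lceil\ell^2+d^{3/2}\rceil,\qquad k_2=\lfloor\eta(d+\ell)^2-d^{3/2}\rfloor .$$

Then $k_2-k_1=(1-o(1))\,\eta d^2/(1-\eta)$.

For $x\in\{0,1\}$, let $\psi_x$ be the normalized projection of the coherent state $|\alpha_x\rangle$ onto the subspace where $(a-\gamma_x)^\dagger(a-\gamma_x)\le k_1$. In $|\alpha_x\rangle$ this observable is Poisson with mean $\ell^2$. Chebyshev's inequality therefore gives $\|\psi_x-|\alpha_x\rangle\|\to0$. The identity

$$(a-\ell)\sum_{k\le k_1}|k\rangle\langle k|\ell\rangle=-\ell\,\langle k_1|\ell\rangle\,|k_1\rangle$$

and its mirror image give $\|a\psi_x\|\le|\alpha_x|+o(d)$.

The codeword for $m$ occupies $M$ modes, with $\psi_1$ in mode $m$ and $\psi_0$ in the others. Its mean photon number is at most $(1-1/M+o(1))d^2$.

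We also use a *ladder* with $J\ge2$ symbols and peak $H$. It sends $i\in\{0,\dots,J-1\}$ as the coherent state $|i\sqrt H/J\rangle$, so symbol $0$ is free. By the Gaussian tail bound, homodyne detection on either link misreads a symbol with probability at most

$$p(H)=Je^{-\mu H/J^2},\qquad \mu=\min_j\frac{\eta_j}{2+4(1-\eta_j)\bar n_j}. \tag{4}$$

**Encoding and Decoding.** Let $\rho_x$ be the output for $\psi_x$. Let $R_x$ project onto the subspace where $(b-t\gamma_{1-x})^\dagger(b-t\gamma_{1-x})\ge k_2$. For input $|\alpha_x\rangle$ this observable has mean at least $\eta(d+\ell)^2$ and variance $O(d^2)$. Hence $\operatorname{tr}\rho_xR_x\to1$.

The beam splitter takes the modes $a-\gamma_x$ and $f$ to $b-t\gamma_x$ and $e-r\gamma_x$, conserving their total photon number. On input $\psi_x$, the event $R_{1-x}$ thus requires at least $k_2-k_1$ bath photons. Consequently

$$\operatorname{tr}\rho_xR_{1-x}\le e^{-\beta(k_2-k_1)}=e^{-(1-o(1))cd^2}. \tag{5}$$

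The two projectors do not commute, so we must combine them into one measurement. Choose $s\to0$ such that $s^3$ bounds both $\operatorname{tr}\rho_x(1-R_x)$ and $\operatorname{tr}\rho_xR_{1-x}$ for each $x$. Let $R_x'\le R_x$ be the spectral projector of $R_xR_{1-x}R_x$ for $[0,s^2]$, taken within the range of $R_x$. Then $\|R'_0R'_1\|\le s$, so $R'_0+R'_1\le1+s$. Moreover,

$$\operatorname{tr}\rho_x(R_x-R'_x)\le s^{-2}\|R_{1-x}R_x\rho_x^{1/2}\|_2^2\le4s .$$

The operators $R'_x/(1+s)$, completed by an erasure outcome, therefore form a measurement. It is correct with probability tending to one, and (5) bounds the probability of the opposite bit.

The receiver measures each of the $M$ modes in this way. If the results form a codeword, the receiver outputs its label, and otherwise declares an erasure. Any given wrong label requires two independent bit errors, and so has probability at most $e^{-(2-o(1))cd^2}$.

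Fix $\theta\in(0,1)$, and on link $j$ take $d_j^2=(1-\theta)E_jM/(M-1)$. Use ladders with $J=M+1$. The protocol has three phases.

1. Alice sends the codeword for $m$.
2. If Bob decodes a label, he sends back its codeword, followed by ladder symbol $0$. After an erasure he sends $M$ vacuum modes, followed by ladder symbol $1$.
3. If Alice decodes $m$ and reads $0$, she sends ladder symbol $0$. Otherwise she sends ladder symbol $m$.

Bob outputs the last ladder symbol he reads if it is nonzero. Otherwise he outputs his phase 1 label, or an arbitrary label after an erasure. These transmissions fit into $2M+1$ rounds.

**Error Analysis.** Let $\epsilon\to0$ bound the probability that a codeword is not decoded correctly on either link. The ladders cost at most $H(2\epsilon+p(H))$ photons per link on average. Let $H/E_F\to\infty$ slowly enough that this cost is $o(E_F)$. Both budgets are then eventually met.

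An error requires either a misread ladder symbol, or that $m$ is decoded as some $m'\ne m$ and the echo of $m'$ is decoded as $m$. Thus

$$p_e\le2p(H)+(M-1)e^{-(1-\theta-o(1))\Lambda}.$$

The first term is negligible because $H/\Lambda\to\infty$. Letting $\theta\to0$ proves (i).

**Converse Analysis.** We first bound how well any adaptive experiment can notice a change of sign in a warm link.

**Lemma 1.** *Consider an experiment that makes finitely many calls to warm links, interleaved with arbitrary quantum operations, and ends with a measurement having finitely many outcomes. Let $P$ be its outcome distribution and $N_i<\infty$ the mean input photon number of call $i$. Let $Q$ be the outcome distribution when every call is followed by the phase flip $b\mapsto-b$. Then*

$$D(P\|Q)\le\sum_i(4c_iN_i+2\ln\Gamma_i). \tag{6}$$

No energy bound is assumed for the flipped experiment.

*Proof of Lemma 1. Step 1: an analytic family.* For one link, put

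$$q=e^{-\beta/2},\qquad\kappa=\frac{2t}{1+\eta},\qquad\kappa'=\sqrt{1-\kappa^2}=\frac{1-\eta}{1+\eta}.$$

Let $h$ be a mode purifying the bath. For $u,v\in\mathbb C^2$ with $|v|<1$, define $K[u,v]$ on Fock states by expanding in $\alpha$ the identity

$$K[u,v]\,e^{\alpha a^\dagger}|0\rangle=\sqrt{1-q^2}\;e^{\alpha(u_1b^\dagger+u_2e^\dagger)+h^\dagger(v_1b^\dagger+v_2e^\dagger)}|0\rangle .$$

The link and its flipped version have the isometric dilations $V_\pm=K[(\pm t,r),\,q(r,\mp t)]$.

Insert a coherent-state resolution of the identity for $h$. The inner product of two vectors of the above form becomes

$$(1-q^2)\int\frac{d^2z}{\pi}\,e^{-|z|^2+\langle\alpha'u'+zv',\,\alpha u+zv\rangle}.$$

Evaluating the integral gives

$$K[u',v']^\dagger K[u,v]=\frac{1-q^2}{1-\langle v',v\rangle}\left(\langle u',u\rangle+\frac{\langle u',v\rangle\langle v',u\rangle}{1-\langle v',v\rangle}\right)^{a^\dagger a}. \tag{7}$$

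On the annulus $q\le|\zeta|\le1$, let $K_\zeta=K[u_\zeta,v_\zeta]$, where

$$\Delta=1-t\kappa\zeta,\qquad u_\zeta=\frac{(\kappa\zeta-t,\ r\kappa')}{\Delta},\qquad v_\zeta=\frac{q\,(r\kappa',\ t-\kappa/\zeta)}{\Delta}.$$

With $\lambda=(1-|\zeta|^2)/|\Delta|^2$, direct expansion yields

$$|u_\zeta|^2=1-r^2\kappa^2\lambda,\qquad |v_\zeta|^2=\frac{q^2}{|\zeta|^2}(1-\kappa'^2\lambda),\qquad\langle u_\zeta,v_\zeta\rangle=-\frac{qr\kappa\kappa'\lambda}{\zeta}. \tag{8}$$

In particular $|v_\zeta|<1$, and each $K_\zeta|k\rangle$ is holomorphic near the closed annulus.

*Step 2: the boundary circles.* By (7) and (8), $K_\zeta$ is an isometry when $|\zeta|=1$. At $\zeta=1$ we have $\Delta=\kappa'$ and $\kappa-t=t\kappa'$, so $K_1=V_+$.

For $|\zeta|=q$, set $w=\kappa\zeta/q$. Since $|w|=\kappa$, the operator

$$S=\exp(-\bar w\,e^\dagger h^\dagger)\;(\kappa')^{e^\dagger e+h^\dagger h+1}\,\exp(w\,eh)$$

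is a unitary two-mode squeezer on the environment. In the Bargmann representation we have, for $|wC|<1$,

$$\exp(w\partial_x\partial_y)\exp(Ax+By+Cxy)=\frac1{1-wC}\exp\frac{wAB+Ax+By+Cxy}{1-wC}.$$

Apply this to $V_-e^{\alpha a^\dagger}|0\rangle$, where $A=r\alpha$, $B=qrb^\dagger$ and $C=qt$, so that $1-wC=\Delta$. After $S$ acts, there is a prefactor $\kappa'/\Delta$, and the coefficients of $\alpha b^\dagger$, $\alpha e^\dagger$, $h^\dagger b^\dagger$ and $h^\dagger e^\dagger$ are

$$-t+\frac{\kappa\zeta r^2}{\Delta},\qquad\frac{r\kappa'}{\Delta},\qquad\frac{qr\kappa'}{\Delta},\qquad\frac{qt\kappa'^2}{\Delta}-\frac{q\kappa}{\zeta}.$$

These are the entries of $u_\zeta$ and $v_\zeta$. Therefore

$$K_\zeta=\frac{\Delta}{\kappa'}\,SV_-\quad\text{for }|\zeta|=q,\qquad \frac{|\Delta|}{\kappa'}\le\frac{1+t\kappa}{\kappa'}=\Gamma. \tag{9}$$

Up to a scalar, every point of the inner circle implements the flipped link.

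The maximum principle, applied to finite combinations of Fock states, now gives $\|K_\zeta\|\le\Gamma$. By density, $K_\zeta\psi$ is continuous on the annulus and holomorphic inside it for every $\psi$, also in the presence of a reference system.

*Step 3: behavior near $\zeta=1$.* Take $\zeta=q^\delta$ with $\delta\downarrow0$, and abbreviate $K=K_\zeta$. Then $\kappa'^2\lambda=\beta\delta+O(\delta^2)$. Since $r^2\kappa^2/\kappa'^2=4\eta/(1-\eta)$, equations (7) and (8) give

$$K^\dagger K=A_\delta\,\chi_\delta^{a^\dagger a},\qquad A_\delta=1+O(\delta^2),\qquad\chi_\delta=1-4c\delta+O(\delta^2).$$

By (7), $V_+^\dagger K$ has the same form, with prefactor and base both $1+O(\delta)$. Its base has modulus at most one because the operator is bounded.

It follows that $1-K^\dagger K$ and $(K-V_+)^\dagger(K-V_+)$ are diagonal in the Fock basis, with $k$th entries $O(\delta(k+1))$ uniformly in $k$. For each fixed $k$ the second entry is $O(\delta^2)$, by analyticity. For a unit vector $\psi$ with finite mean input photon number $N$, dominated convergence gives

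$$\|K\psi\|^2=1-4cN\delta+o(\delta),\qquad\|(K-V_+)\psi\|^2=o(\delta).$$

Now suppose that $\|\psi_\delta-\psi\|^2=o(\delta)$. The operator $Y=A_\delta-K^\dagger K$ is positive and uniformly bounded. Hence $\|Y^{1/2}\psi_\delta\|=\|Y^{1/2}\psi\|+o(\sqrt\delta)$, while $\|Y^{1/2}\psi\|^2=4cN\delta+o(\delta)$. We conclude that

$$\|K\psi_\delta\|^2=\|\psi_\delta\|^2-4cN\delta+o(\delta),\qquad\|K\psi_\delta-V_+\psi\|^2=o(\delta). \tag{10}$$

This step uses no information about the energy of $\psi_\delta$.

*Step 4: interpolation.* Purify the experiment, so that its final measurement consists of orthogonal projectors $\Pi_x$. For $0\le\operatorname{Re}z\le1$, let $\Psi(z)$ be the final vector when call $i$ is replaced by its operator $K_\zeta$ at $\zeta=q_i^z$. This function is bounded and continuous on the strip and holomorphic inside it.

On $\operatorname{Re}z=0$ it is a unit vector. On $\operatorname{Re}z=1$, equation (9) gives

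$$\|\Pi_x\Psi(z)\|^2\le Q(x)\prod_i\Gamma_i^2,$$

because the squeezers act on modes that are never used again. Induction over the calls, using (10), gives

$$\|\Psi(\delta)\|^2=1-4\delta\sum_ic_iN_i+o(\delta).$$

For any real function $\varphi$, apply the three-lines theorem to $\sum_xe^{z\varphi(x)/2}\Pi_x\Psi(z)$. The result is

$$\sum_xe^{\delta\varphi(x)}\|\Pi_x\Psi(\delta)\|^2\le\Big(\prod_i\Gamma_i^2\sum_xQ(x)e^{\varphi(x)}\Big)^\delta .$$

Since $\|\Pi_x\Psi(\delta)\|^2\to P(x)$, comparison at first order in $\delta$ yields

$$\sum_xP(x)\varphi(x)-\ln\sum_xQ(x)e^{\varphi(x)}\le\sum_i(4c_iN_i+2\ln\Gamma_i).$$

The supremum of the left side over $\varphi$ is $D(P\|Q)$. This proves the lemma.

*Crossing two runs.* Let $P_m$ be the distribution of Bob's guess given message $m$. Run two independent copies of the protocol with messages $m\ne m'$. The pair of guesses has distribution $P_m\otimes P_{m'}$. If the two outputs are exchanged after every use of either link, each Alice converses with the other Bob. The distribution then becomes $P_{m'}\otimes P_m$.

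Two identical links commute with a balanced beam splitter. We may therefore regard them as acting on the sum and difference modes $(a\pm a')/\sqrt2$. Exchanging the outputs is exactly a phase flip of the difference mode. Lemma 1 thus applies, with the $2n$ difference modes as its calls.

Fix one use of one link. Let $N^{(m)}$ and $\alpha^{(m)}$ be the mean photon number and mean field of its input given $m$. In the uncrossed experiment, independence shows that the difference mode has mean photon number

$$\tfrac12\big(N^{(m)}+N^{(m')}\big)-\operatorname{Re}\big(\overline{\alpha^{(m)}}\alpha^{(m')}\big).$$

Now

$$\sum_{m\ne m'}\overline{\alpha^{(m)}}\alpha^{(m')}\ge-\sum_m|\alpha^{(m)}|^2\ge-\sum_mN^{(m)}.$$

Averaged over ordered pairs and summed over rounds, the difference modes of link $j$ therefore carry at most $E_jM/(M-1)$ photons. Averaging (6) and dividing by two gives

$$\frac1{M(M-1)}\sum_{m\ne m'}D(P_m\|P_{m'})\le\Lambda+n\ln(\Gamma_F\Gamma_B).$$

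For each pair, record only whether the guess is $m$, $m'$ or neither. By data processing and joint convexity, the left side is at least the relative entropy between

$$\Big(1-p_e,\ \frac{p_e}{M-1},\ \frac{(M-2)p_e}{M-1}\Big)$$

and the same vector with its first two entries exchanged. That relative entropy is the left side of (2). ∎

## III. Discussion

Since (2) holds for every $M$, two warm links with fixed photon numbers per mode have a finite exponent at every rate. Neither nonlinear coding nor entanglement generated during the protocol can restore the tower.

### A. Extension to Cold Links

Formula (3) diverges as either temperature tends to zero. To describe the endpoint, let $\log^*x$ be the number of applications of $\ln$ needed to bring $x$ to at most $1$. We call $\log^*(1/p_e)$ the *height* of a protocol. Write $g(x)=(x+1)\ln(x+1)-x\ln x$.

**Theorem 2.** *Let $E_F=nN_F$ with fixed $N_F>0$, and let $n\to\infty$.*

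*(i) Suppose at least one link is cold, $M$ is fixed, and $E_B=nN_B$ with fixed $N_B>0$. Then*

$$n-O(1)\le\log^*(1/p_e^*)\le n+O(\log^*n).$$

*The upper bound holds even with noiseless quantum feedback.*

*(ii) Suppose the forward link is cold and $M=\lceil e^{nR}\rceil$ with $0<R<g(\eta_FN_F)$. Let $\nu\in(0,1)$ solve*

$$\nu\,g(\eta_FN_F/\nu)=R.$$

*For any backward link and any fixed total budget $E_B>0$, height $(1-\nu)n-o(n)$ is achievable using only coherent states and homodyne detection on the backward link. No protocol with classical feedback, even noiseless, exceeds height $(1-\nu)n+o(n)$.*

The proof is in the Appendix. For pure loss, the leading-order height in [1] is given by the same expression with $\frac12\ln(1+4x)$ in place of $g(x)$. Since $g(x)\ge\ln(1+2x)>\frac12\ln(1+4x)$ for $x>0$, our tower is strictly taller, although our feedback is noisy. The optimality bound of [3], invoked in [1], governs the induced homodyne channel and does not extend to general optical receivers.

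### B. Non-Gaussian Signaling

With coherent states and homodyne detection, the scheme of [4] sends one bit with an exponent of

$$\frac{4\eta}{(1-\eta)\bar n+1/2}$$

per photon on each link. This is at most $8\eta$ at any temperature, whereas Theorem 1 gives $4\eta\beta/(1-\eta)$. At 1550 nm and 300 K we have $\beta\approx31$, an improvement by a factor of more than $15$.

Our signals approach coherent states in norm, but the tails removed from them matter at this level of error. Without those tails, a wrong decision requires the bath to supply $k_2-k_1$ photons, and (5) is the Boltzmann factor for doing so. For $M=2$, formula (3) is what the expression of [4] gives for classical waves with Johnson noise $(1-\eta)k_BT/2$ per quadrature and no vacuum noise.

### C. Communication Model

The budgets constrain expected energy, as in [1] and [3]. Our protocols use very bright pulses on rare occasions, so they do not meet a comparable peak constraint. Exactly zero temperature is also an idealization. Theorems 1 and 2 show that the tower depends on it, in keeping with the warning of [1] about small changes to a model.

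The additive term in (2) is at most $\sum_j4\eta_j/(1-\eta_j)$ per round. For one bit over identical links with $N$ photons per mode, the relative gap between our bounds is thus at most $1/(\beta N)$. In the example above this is about 3% at $N=1$. We do not know the exact exponent at fixed $N$. We also leave open the effect of prior entanglement, which the crossing argument excludes, and whether (3) can be attained under a secrecy requirement.

## Appendix: Proof of Theorem 2

**Gaining one level per round.** Pure states whose Gram matrix is at least $(1-p)I$ admit a measurement that never errs and abstains with probability at most $p$ [9]. A cold link maps ladder symbols to pure states with pairwise overlaps at most $e^{-\eta H/(2J^2)}$. By Gershgorin's theorem, they can be read without error, with abstention probability at most the $p(H)$ of (4).

Call a protocol *$u$-settled* if the receiver of a chosen cold link holds a flag with two properties. When it is up, Bob's current guess is certainly correct. For each message, it is down with probability at most $u$. Such a protocol has $p_e\le u$, and every protocol starts out $1$-settled. We append one exchange of ladder symbols with $J=M+1$, as follows.

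- *Cold forward link.* Bob sends $1$ if his flag is down and $0$ otherwise. Alice reads by homodyne detection. She sends $m$ if she reads a nonzero symbol and $0$ otherwise. On a conclusive nonzero result, Bob adopts it and raises his flag.
- *Cold backward link.* Alice sends $m$ if her flag is down and $0$ otherwise. Bob reads by homodyne detection, adopts the symbol if it is nonzero, and echoes it in every case. Afterwards, Alice's flag is up exactly when the echo is conclusive and equals what she sent.

In both cases the new protocol is $2p(H)$-settled. The mean cost is at most $H(u+p(H))$ on each link.

As in [3], we spend more energy as the need for it becomes rarer. Take $H=u^{-1/2}$. If $J\le u^{-1/10}$ and $u$ is below a constant depending only on $\mu$, then

$$2p(H)\le u':=\exp(-u^{-1/4})\le u/4,\qquad (u')^{-1/5}\ge\exp(u^{-1/5}). \tag{11}$$

The step can be repeated indefinitely, at a total cost of at most $4\sqrt u$ per link. Each repetition raises $\log^*(u^{-1/5})$ by at least one. For fixed $M$, a first exchange with a large constant peak brings $u$ into this range. This proves the lower bound in (i).

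**Starting at a positive rate.** Unambiguous decoding is known to achieve the capacity of pure-state channels [10]. We need a quantitative version, which we derive from restricted invertibility [11, Theorem 2]:

> If $G$ has order $L$, $0\le G\le I$ and $0<\epsilon<1$, then some principal submatrix of order at least $\lfloor\epsilon^2\operatorname{tr}G\rfloor$ has least eigenvalue at least $(1-\epsilon)^2\operatorname{tr}G/L$.

The proof in [11] applies over $\mathbb C$ with adjoints in place of transposes.

The function $\nu\mapsto\nu g(\eta_FN_F/\nu)$ is strictly increasing. Fix $\nu_1\in(\nu,1)$, and choose $N'<N_F/\nu_1$ and $R'$ with $R<R'<\nu_1g(\eta_FN')$. Draw $L=n^7M$ coherent codewords of length $\lceil\nu_1n\rceil$, with independent circular Gaussian amplitudes of mean square $N'$.

The average output $\rho$ is a product of thermal states. Let $\Pi$ project onto its eigenvalues that are at most $e^{-nR'}$. Chernoff's bound gives $\operatorname{tr}\rho\Pi=1-e^{-\Omega(n)}$. Apply $\Pi$ to each output vector, and replace the result by zero if the codeword has more than $nN_F-1$ mean photons, an exponentially rare event.

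Let $G$ be the Gram matrix of these vectors and $Z$ its off-diagonal part. Then

$$\mathbb E\operatorname{tr}G=L(1-e^{-\Omega(n)}),\qquad\mathbb E\|Z\|_2^2\le L^2e^{-nR'}.$$

Since $G-I\le Z$, we have $\operatorname{tr}\min(G,I)\ge\operatorname{tr}G-\sqrt L\,\|Z\|_2$. Some codebook therefore satisfies $\operatorname{tr}\min(G,I)\ge L(1-e^{-\Omega(n)})$.

Apply restricted invertibility to $\min(G,I)$ with $\epsilon=n^{-3}$. The selected vectors are nonzero, so their codewords obey the energy bound. Undoing the spectral truncation and the projection only increases their Gram matrix. For large $n$ we obtain $M$ codewords with output Gram matrix at least $(1-3n^{-3})I$, and hence a $3n^{-3}$-settled protocol.

Next perform one cold-forward exchange in which Alice spells $m$ with $O(n/\ln n)$ nonzero digits. Each digit, and Bob's request, uses a ladder with $\lceil n^{1/8}\rceil+1$ symbols and peak $n^{3/2}$. Each symbol fails with probability $e^{-\Omega(n^{5/4})}$. The protocol becomes $\exp(-n^{9/8})$-settled, at a mean cost of $O(n^{5/2}n^{-3})$.

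Now (11) applies with $J=M+1$ throughout the remaining $(1-\nu_1)n-o(n)$ rounds. Everything after the first codeword costs $o(1)$ photons on each link. Letting $\nu_1\downarrow\nu$ proves achievability in (ii).

**No more than one level per round.** Fix two messages. Let $\mathcal F$ and $\mathcal F'$ be the fidelities $\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$ between Bob's two states just before and just after a forward use. Under either message the input has mean photon number at most $E'=M(nN_F+1)$. We claim that, for a constant $C\ge2$ depending only on the link,

$$1/\mathcal F'\le\exp(CE'/\mathcal F^2). \tag{12}$$

The link is a pure-loss channel of some transmissivity $\tau\in(0,1)$ followed by an amplifier. The amplifier cannot decrease fidelity, so we omit it.

Purify the two global states before the use as $\phi_0$ and $\phi_1$, and put $X=\operatorname{tr}_{\rm Bob}|\phi_1\rangle\langle\phi_0|$. Uhlmann's theorem gives $\mathcal F=\|X\|_1$ and $\mathcal F'=\|\mathcal L^c(X)\|_1$, where $\mathcal L^c$ is the complementary loss channel acting on the input mode.

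Let $W(\xi)$ denote displacement of that mode, and set $X(\xi)=\operatorname{tr}_a[W(\xi)X]$. The adjoint of $\mathcal L^c$ maps $W(\xi)$ to $e^{-\tau|\xi|^2/2}W(\sqrt{1-\tau}\,\xi)$. With $\vartheta=\min\{1,(1-\tau)/(6\tau)\}$, it follows that

$$\|X(\xi)\|_1\le\min\Big\{1,\ \mathcal F'e^{\tau|\xi|^2/(2-2\tau)}\Big\}\le(\mathcal F')^{\vartheta}e^{|\xi|^2/12}.$$

The overlap formula for displaced thermal states reads

$$\sum_{i,k}2^{-i-k}|\langle i|W(\xi)|k\rangle|^2=\tfrac43e^{-|\xi|^2/3}.$$

Thus $|\langle i|W(\xi)|k\rangle|\le2^Le^{-|\xi|^2/6}$ for any integer $L$ and $i,k<L$. Fourier inversion gives

$$\langle i|X|k\rangle=\int\frac{d^2\xi}{\pi}\langle i|W(-\xi)|k\rangle X(\xi),$$

so each such block has trace norm at most $12\cdot2^L(\mathcal F')^\vartheta$.

By Markov's inequality, restricting the input to fewer than $L$ photons changes $X$ by at most $2\sqrt{E'/L}$ in trace norm. Therefore

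$$\mathcal F\le2\sqrt{E'/L}+12L^22^L(\mathcal F')^\vartheta .$$

Choosing $L=\lceil16E'/\mathcal F^2\rceil$ proves (12).

Put $y=3CE'/\mathcal F^2\ge6$. By (12), a forward use replaces $y$ by at most $ye^{2y/3}\le e^y$. Alice's operations leave Bob's states unchanged. Bob's operations, including sending systems to Alice, cannot decrease their fidelity. At the end, the binary testing bound gives $p_e\ge\mathcal F^2/(2M)\ge1/y$. Hence, at any time in the protocol,

$$\log^*(1/p_e)\le(\text{number of forward uses remaining})+\log^*y. \tag{13}$$

Initially $\mathcal F=1$, and (13) gives the upper bound in (i).

For (ii), fix $\nu_0\in(0,\nu)$ and stop after $k=\lfloor\nu_0n\rfloor$ uses. By [5, Theorem 4], with classical feedback every decoder at that time has an error probability $\epsilon$ satisfying

$$(1-\epsilon)\ln M\le k\,g(\eta_FnN_F/k)+\ln2 .$$

Thus $\epsilon\ge\epsilon_0$ for some constant $\epsilon_0>0$ and all large $n$. By [12], some decoder has error at most $M^{-1}\sum_{m\ne m'}\mathcal F_{mm'}$, where $\mathcal F_{mm'}$ are the pairwise fidelities of Bob's states. Some pair therefore has fidelity at least $\epsilon_0/M$.

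For this pair $y=e^{O(n)}$, and (13) bounds the height by $n-k+O(\log^*n)$. Letting $\nu_0\uparrow\nu$ completes the proof. ∎
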